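# The price of unknown Lipschitz constants in MINLPs with several nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-integer problems with Lipschitz continuous black-box constraints can be solved to approximate global optimality if a Lipschitz constant is given for every constraint. We determine how many more function evaluations are required if these constants are unknown. We consider $p$ univariate nonlinearities on the unit interval that can be evaluated exactly, a feasibility tolerance $\varepsilon$, and Lipschitz constants between $\varepsilon$ and $2^\ell\varepsilon$. Effort is measured against the size $\sigma$, counted in bisection steps, of the smallest relaxation that uses the true constants and isolates approximate solutions with a safety margin of $\varepsilon/2$. With known constants, $O(p\sigma)$ evaluations suffice to find an approximate solution. With unknown constants and $p\le \ell/8$, the best possible guarantee is $(\Theta(\ell/p))^p\sigma$, and the exponent drops to $p-1$ for feasibility problems. The lower bound holds for randomized methods, even if they receive local Lipschitz constants that are valid on small neighborhoods. The upper bound is attained by a deterministic decomposition method. For $p=8\ell$, we construct feasibility problems that take at most $2p$ evaluations in the worst case if the constants are given, and $\Omega(2^\ell)$ evaluations otherwise.

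**Keywords** Mixed-integer nonlinear optimization · Lipschitz optimization · Unknown Lipschitz constants · Oracle complexity · Decomposition methods

**Mathematics Subject Classification** 90C11 · 90C26 · 90C56 · 90C60

## 1 Introduction

Mixed-integer nonlinear problems (MINLPs) from engineering often contain constraints that can only be evaluated, for instance by solving a differential equation. Schmidt, Sirvent, and Wollner [12] showed that Lipschitz continuity is enough structure to solve such problems globally. Their method encloses each of $p$ univariate nonlinearities in a union of quadrilaterals, solves the resulting mixed-integer linear problem (MIP), and refines the enclosures near its solution. The approach has since been extended to implicit [13] and multivariate [6] constraints, and a worst-case iteration bound is given in [6].

These optimality guarantees require a valid Lipschitz constant for every nonlinearity. For the case in which only local constants are available, a finitely terminating variant is given in [12, Sect. 5], but the point it returns need not be optimal. Some loss is unavoidable, because finitely many local observations cannot exclude a narrow spike [14]. However, this argument only shows that a solution cannot be *recognized*. It leaves open how much longer it takes to *find* one.

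For a single black-box objective function, the literature suggests that the delay is small. Many methods work without a Lipschitz constant [8,9,10,15], and the method of [3] matches the guarantees for known smoothness up to logarithmic factors. Since the nonlinearities in [12] are univariate and are evaluated separately, one might expect their logarithmic losses to add up at worst. In this paper, we show that they multiply.

Our contribution is the following. Suppose that evaluations are exact and that the constants lie in $[\varepsilon,2^\ell\varepsilon]$, where $\varepsilon$ is the feasibility tolerance. Let $\rho(p,\ell)$ be the best achievable ratio between the number of evaluations needed to find a solution without the constants and the size of a smallest certificate that uses them. Both notions are defined in Sect. 3. If the constants are given, the corresponding ratio is at most $6p$. For $\ell\ge 8p$, we prove

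$$
\frac1{280}\left\lfloor\frac{\ell}{8p}\right\rfloor^{p}\;\le\;\rho(p,\ell)\;\le\;128\,p^2\left(\frac{2\ell}{p}+4\right)^{p}.
$$

For fixed $p$, the ratio is thus $\Theta(\ell^p)$. The lower bound also holds relative to the iteration count of the method of [12] with known constants, however its subproblems are solved. It persists under randomization and under the local information assumed in [12]. The upper bound comes from a decomposition method that provably finds an approximate global optimum without the constants. For $p\ge\ell-3$, we show that no method has a better ratio than a uniform grid, up to a factor $O(p\ell)$.

Comparisons with a smallest certificate have a long history for known constants. Hansen, Jaumard, and Lu [7] carried out such a comparison for Piyavskii's algorithm, and multivariate objective functions are treated in [1,16]. The cost of unknown parameters has been formalized as a price of adaptivity in stochastic convex optimization [4]. We are not aware of an earlier result that determines this cost as a function of the number of Lipschitz constraints.

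Several of our tools are known. Hiding a spike is the classical lower bound technique [11]. Charging bisections to the points of a certificate follows Baran and Demaine [2]. Running several parameter guesses side by side appears in [5], and estimating constants by difference quotients appears in [12,15]. The new ingredient of the lower bound is an arrangement of spikes in which every vector of constants makes all competing groups of spikes cheap to exclude. The new ingredient of the upper bound is to guess, on a coarse grid, the *excess* of each constant over the largest slope observed so far.

Sections 2 and 3 introduce the problem and the measure of effort, and Sect. 4 treats known constants. The lower bound is proved in Sect. 5 and the algorithm is analyzed in Sect. 6. Section 7 contains three extreme examples, and Sect. 8 lists open questions.

## 2 Problem setting

We study the problem class of [12], which we write as

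$$
\min_x\quad c^\top x\quad\text{s.t.}\quad x\in P,\qquad f_i(u_i)=y_i,\quad i\in[p]:=\{1,\dots,p\}. \tag{1}
$$

Here, $P\subset\mathbb R^n\times\{0,1\}^m$ is a bounded set described by finitely many linear inequalities, and $u_i=x_{i_1}$ and $y_i=x_{i_2}$ are continuous components of $x$. After an affine scaling, every $u_i$ has the bounds $0$ and $1$. The data $c$ and $P$ are given explicitly. The functions $f_i:[0,1]\to\mathbb R$ are Lipschitz continuous black boxes with smallest Lipschitz constants $\operatorname{Lip}(f_i)$.

We denote the optimal value by $\mathrm{opt}$, with $\mathrm{opt}=\infty$ for infeasible instances. If $c=0$, we speak of a feasibility problem.

**Definition 1** (*Solution*) A point $x\in P$ is $\varepsilon$-feasible if $|f_i(u_i)-y_i|\le\varepsilon$ for all $i\in[p]$. It is a *solution* if, in addition, $c^\top x\le\mathrm{opt}$.

This is the type of point computed in [12] when the constants are known.

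## 3 Basic framework

For a finite set $X_i\subset[0,1]$ of sampling points, a slope $\Lambda_i>0$, and a margin $\eta\ge0$, let

$$
\Omega_i(X_i,\Lambda_i,\eta)=\bigl\{(u,y)\in[0,1]\times\mathbb R:\ |y-f_i(t)|\le\Lambda_i|u-t|+\eta\ \text{ for all }t\in X_i\bigr\}.
$$

The master problem for $X=(X_1,\dots,X_p)$ and $\Lambda=(\Lambda_1,\dots,\Lambda_p)$ is

$$
v(X,\Lambda)=\min\bigl\{c^\top x:\ x\in P,\ (u_i,y_i)\in\Omega_i(X_i,\Lambda_i,0),\ i\in[p]\bigr\}. \tag{2}
$$

Its feasible set shrinks if sampling points are added or slopes are decreased. Moreover, $v(X,\Lambda)\le\mathrm{opt}$ whenever $\Lambda_i\ge\operatorname{Lip}(f_i)$ for all $i$.

We call the closed intervals between consecutive sampling points *cells*. If $0,1\in X_i$ and $\Lambda_i$ bounds the absolute difference quotients of $f_i$ on $X_i$, then only the endpoints of a cell containing $u$ matter in the definition of $\Omega_i(X_i,\Lambda_i,0)$. This set is then a union of quadrilaterals, and (2) can be written as a MIP [12, Lemma 1].

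We refer to Algorithm 1 of [12] as *the decomposition method* (DM). It receives Lipschitz constants $L=(L_1,\dots,L_p)$ and starts with $X_i=\{0,1\}$. In every iteration, it solves (2) with $\Lambda=L$. It stops if (2) is infeasible or the computed point is $\varepsilon$-feasible. Otherwise, for every constraint violated by more than $\varepsilon$, a subproblem selects a new sampling point in the middle half of the cell containing $u_i$. Our statements about DM hold for all choices of optimal master solutions and of such sampling points.

### 3.1 Assumptions

A vector $L$ is called *admissible* if $L_i\ge\operatorname{Lip}(f_i)$ and $\varepsilon\le L_i\le2^\ell\varepsilon$ for all $i\in[p]$. The following assumption is in force throughout.

**Assumption 1** An integer $\ell\ge1$ is given for which an admissible vector exists. An oracle call at $(i,u)$ returns $f_i(u)$.

Our lower bounds also cover a stronger oracle.

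**Assumption 2** There is a radius $r>0$ such that a call at $(i,u)$ returns the restriction of $f_i$ to $[u-r,u+r]\cap[0,1]$.

This oracle provides all existing derivatives and the best local Lipschitz constant. It therefore includes Assumption 3 of [12]. Each of our hard families has a common small radius, which may be disclosed to the method.

### 3.2 Certificates and overhead

We measure the difficulty of an instance by the simplest relaxation that suffices to solve it. A *dyadic interval* is an interval $[j2^{-s},(j+1)2^{-s}]\subseteq[0,1]$ with integers $j,s\ge0$. We write $|I|$ and $\operatorname{mid}(I)$ for the length and the midpoint of an interval $I$.

**Definition 2** (*Certificate*) Let $L$ be admissible. A tuple $X$ of finite, possibly empty, subsets of $[0,1]$ is a *certificate* if every $x\in P$ with

$$
c^\top x\le\mathrm{opt},\qquad (u_i,y_i)\in\Omega_i(X_i,L_i,\varepsilon/2),\quad i\in[p],
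$$

is $\varepsilon$-feasible. Its *size* is one plus the number of pairs $(i,I)$ such that $I$ is a dyadic interval with $|I|\ge\varepsilon/L_i$ and $I\cap X_i\neq\emptyset$. The smallest size of a certificate is denoted by $\sigma(L)$.

Sufficiently fine grids are certificates. The size counts the bisections that locate the sampling points up to the resolution $\varepsilon/L_i$, at which $f_i$ varies by at most $\varepsilon$. If $\tau(L)$ is the smallest number of points in a certificate, then

$$
\sigma(L)\le1+2(\ell+1)\tau(L). \tag{3}
$$

The margin $\varepsilon/2$ prevents certificates from relying on differences far below the tolerance. Section 7.3 shows that it cannot be dropped.

A *method* receives $c$, $P$, $\varepsilon$, and $\ell$, but not $L$. It calls the oracle adaptively, may use randomization and unlimited computation, and holds a recommended point at all times.

**Definition 3** (*Overhead*) A method has *overhead* $\rho$ if, for every feasible instance, every admissible $L$, and every integer $T\ge\rho\,\sigma(L)$, its recommendation after $T$ calls is a solution with probability at least $1/2$. We write $\rho(p,\ell)$ for the infimum of all achievable overheads, and $\rho_0(p,\ell)$ for the same quantity restricted to feasibility problems.

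## 4 The case of known Lipschitz constants

We first record what can be achieved when $L$ is given. The proof adapts the charging argument of [2].

**Proposition 1** *Given an admissible vector $L$, at most $6p\,\sigma(L)$ calls suffice to find a solution or to prove infeasibility.*

*Proof* We run DM with midpoints as new sampling points and, in every non-final iteration, refine all constraints violated by more than $\varepsilon/2$. Let $X^*$ be a certificate of size $\sigma=\sigma(L)$. The master solution of a non-final iteration satisfies $c^\top x\le\mathrm{opt}$ and is not $\varepsilon$-feasible. Hence there are $i\in[p]$ and $t\in X_i^*$ with

$$
|y_i-f_i(t)|>L_i|u_i-t|+\varepsilon/2. \tag{4}
$$

Constraint $i$ is then violated by more than $\varepsilon/2$, so the cell $J$ containing $u_i$ is bisected.

This cell contains $t$. Otherwise, an endpoint $e$ of $J$ would lie between $t$ and $u_i$, and $|y_i-f_i(t)|\le L_i|u_i-e|+L_i|e-t|$ would contradict (4). Using the endpoint nearest to $u_i$, we also obtain $\varepsilon/2<|y_i-f_i(u_i)|\le L_i|J|$. Thus, $J$ is an interval counted in the size of $X^*$, or one half of such an interval.

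No cell is bisected twice, so there are at most $3(\sigma-1)+1$ iterations. The initialization and each iteration use at most $2p$ calls. □

## 5 A lower bound for unknown Lipschitz constants

All our lower bounds end with the same standard search argument.

**Lemma 1** *Consider $N$ feasible instances with common data $c$, $P$, $\varepsilon$, and $\ell$. Suppose that each has exactly one solution and that these solutions are distinct. Suppose further that there are reference functions $f^0_1,\dots,f_p^0$ such that, for every call, at most one instance gives an answer different from that for $f^0$. Then, on some instance, the recommendation of a given method after $T$ calls is a solution with probability at most $(T+1)/N$.*

*If, in addition, $N\ge8$ and every instance has an admissible $L$ with $\sigma(L)\le\bar\sigma$, then every method has overhead at least $N/(4\bar\sigma)$.*

*Proof* Fix the random choices of the method and answer its first $T$ calls according to $f^0$. At most $T$ instances disagree with these answers. On all other instances, the method makes the same recommendation, which solves at most one of them. Averaging over the random choices and the instances proves the first claim.

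For a method with overhead $\rho$, take $T=\lceil\rho\bar\sigma\rceil$. Then $\rho\bar\sigma+2\ge T+1\ge N/2$, and hence $\rho\bar\sigma\ge N/4$. □

For an interval $S$, we use the spike

$$
\varphi_S(u)=\max\Bigl\{0,\ 2\varepsilon-\frac{8\varepsilon}{|S|}\,|u-\operatorname{mid}(S)|\Bigr\}.
$$

It has height $2\varepsilon$ and Lipschitz constant $8\varepsilon/|S|$, and it vanishes outside the middle half of $S$. If $r\le|S|/4$, the oracle of Assumption 2 detects it only by a call in the interior of $S$.

We now construct the hard family. Let $\ell\ge8p$ and set

$$
k=\Bigl\lfloor\frac{\ell}{8p}\Bigr\rfloor,\qquad M=k^p,\qquad q=8^p,\qquad K=2^{\lfloor\ell/2\rfloor}.
$$

From $k\le2^{k-1}$ we get $M\le2^{p(k-1)}\le2^{\ell/8-1}$ and $Mq^{k-1}\le2^{4p(k-1)}\le2^{\ell/2-4}$. Since $\ell+1\le2^{3\ell/8+1/2}$ for $\ell\ge8$, it follows that

$$
M(\ell+1)\le K,\qquad 16MKq^{k-1}\le2^\ell. \tag{5}
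$$

A *class* is a vector $a\in\{0,\dots,k-1\}^p$. We put $|a|=\sum_ia_i$ and number the classes by $\iota(a)=\sum_ik^{i-1}a_i\in\{0,\dots,M-1\}$. With the widths $w_j=q^{-j}/(MK)$, we define the *slots*

$$
S_i(a,\nu)=\frac{\iota(a)}M+w_{a_i}\,[\nu,\nu+1],\qquad i\in[p],\quad\nu\in\{0,\dots,K-1\}.
$$

For given $i$ and $a$, these slots form an interval $B_i(a)$ of length $Kw_{a_i}\le1/M$. For each $i$, all $MK$ slots therefore lie in $[0,1]$ and have disjoint interiors.

The set $P$ consists of one point $x(a,\nu)$ for every pair $(a,\nu)$, with

$$
u_i=\operatorname{mid}(S_i(a,\nu)),\qquad y_i=2\varepsilon,\qquad c^\top x(a,\nu)=-|a|.
$$

This set has a small description. We encode $\nu$ by $\lfloor\ell/2\rfloor$ binary variables and write $a_i=\sum_jjz_{ij}$ with binary variables satisfying $\sum_jz_{ij}=1$. The variables $u_i\in[0,1]$ are then fixed by

$$
\bigl|u_i-\iota(a)/M-w_j(\nu+1/2)\bigr|\le1-z_{ij},\qquad i\in[p],\quad j\in\{0,\dots,k-1\}.
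$$

Since $pk\le\ell/8$, this takes $O(\ell)$ variables and linear constraints.

For every pair $(b,\mu)$ of a class and a slot number, we obtain an instance by setting

$$
f_i=\varphi_{S_i(b,\mu)},\qquad i\in[p]. \tag{6}
$$

The point $x(b,\mu)$ is feasible, and every other point of $P$ violates every nonlinear constraint by $2\varepsilon$. Thus, $x(b,\mu)$ is the only solution. For the next three lemmas, we fix such an instance and a vector $L$ with

$$
\operatorname{Lip}(f_i)\le L_i\le2\operatorname{Lip}(f_i)=16\varepsilon/w_{b_i},\qquad i\in[p]. \tag{7}
$$

This vector is admissible by (5).

The classes with $|a|<|b|$ have a worse objective value than the solution and need not be excluded. We call the other classes *competing*. Every competing class $a\ne b$ has a coordinate in which its slots are too narrow for a spike of slope $L_i$, so one evaluation can exclude many of its points. To quantify this, choose for every competing class an index $i(a)$ that maximizes $a_i-b_i$, and let

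$$
B(a)=B_{i(a)}(a),\qquad\gamma(a)=|B(a)|\,L_{i(a)}/\varepsilon.
$$

The key estimate is that the sum of these scaled lengths does not grow with the number of classes.

**Lemma 2** *The sum of $\gamma(a)$ over all competing classes is at most $32K$.*

*Proof* Let $\kappa(a)=\max_i(a_i-b_i)$, which is nonnegative for a competing class. By (7), we have $\gamma(a)\le16Kq^{-\kappa(a)}$.

If $\kappa(a)=j$, then the $p$ numbers $j-(a_i-b_i)$ are nonnegative integers with sum at most $pj$, and they determine $a$. Hence at most $\binom{pj+p}{p}$ competing classes satisfy $\kappa(a)=j$. This number equals $1$ for $j=0$ and is at most $2^{pj+p}\le4^{pj}$ for $j\ge1$. Therefore,

$$
\sum_a\gamma(a)\le16K\sum_{j\ge0}4^{pj}8^{-pj}\le32K.\qquad\square
$$

**Lemma 3** *We have $\sigma(L)\le70K$ and $\tau(L)\le33K$.*

*Proof* Let $a$ be a competing class and $i=i(a)$. Among the midpoints of the slots $S_i(a,\nu)$ with $(a,\nu)\ne(b,\mu)$, choose an inclusion-wise maximal subset with pairwise distances at least $\varepsilon/L_i$, and add it to $X_i$. This adds at most $\gamma(a)+1$ points.

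Each of the midpoints $u$ under consideration has distance less than $\varepsilon/L_i$ from a chosen point $t$. Since $f_i(t)=0$, we obtain

$$
|2\varepsilon-f_i(t)|>L_i|u-t|+\varepsilon/2.
$$

Doing this for all competing classes excludes every point with $c^\top x\le\mathrm{opt}$ other than $x(b,\mu)$. Hence $X$ is a certificate with at most $32K+M\le33K$ points.

The interval $B(a)$ meets at most $|B(a)|/h+2$ dyadic intervals of length $h$. Summing over the at most $\ell+1$ dyadic lengths $h\ge\varepsilon/L_{i(a)}$ gives at most $2\gamma(a)+2(\ell+1)$ intervals. By Lemma 2 and (5), the size of $X$ is at most $1+64K+2M(\ell+1)\le70K$. □

The same estimate controls the actual run of DM.

**Lemma 4** *DM with the constants $L$ stops after at most $70K$ iterations.*

*Proof* The master solution of a non-final iteration is a point $x(a,\nu)\ne x(b,\mu)$ of a competing class. Let $i=i(a)$ and let $J$ be the cell containing $u_i$. Since constraint $i$ is violated by $2\varepsilon$, this cell is split. Both endpoints $e$ of $J$ satisfy

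$$
2\varepsilon\le|y_i-f_i(e)|+|f_i(e)-f_i(u_i)|\le2L_i|u_i-e|.
$$

Thus, $|J|\ge2\varepsilon/L_i$, and $u_i\in B(a)$ is an interior point of $J$. We charge the iteration, together with $J$, to the class $a$.

First consider the charged cells contained in $B(a)$. Each of their splitting points has distance at least $\varepsilon/(2L_i)$ from all earlier sampling points and from the endpoints of $B(a)$. There are therefore at most $2\gamma(a)$ such cells.

Every other charged cell contains an endpoint of $B(a)$ in its interior. For each of the two endpoints, these cells are nested, and each is at most $3/4$ times as long as its predecessor. Their lengths lie in $[2^{1-\ell},1]$ and $(3/4)^3<1/2$, so there are at most $3\ell$ of them per endpoint.

In total, the number of iterations is at most $1+64K+6M\ell\le70K$. □

We can now state the lower bound.

**Theorem 1** *Let $\ell\ge8p$, $k=\lfloor\ell/(8p)\rfloor$, and $K=2^{\lfloor\ell/2\rfloor}$. There is a family of feasible instances of (1), with a common linear part of $O(\ell)$ variables and constraints, that has the following properties.*

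*(a) DM solves every instance in at most $70K$ iterations if it receives constants with $\operatorname{Lip}(f_i)\le L_i\le2\operatorname{Lip}(f_i)$.*

*(b) Every method without the constants needs at least $k^pK/2-1$ calls on some instance to recommend a solution with probability at least $1/2$. This also holds under Assumption 2 with a suitable radius.*

*Moreover, under either oracle,*

$$
\rho(p,\ell)\ge\frac{k^p}{280},\qquad\rho_0(p,\ell)\ge\frac{k^{p-1}}{280\,p}.
$$

*Proof* We use the $N=MK\ge16$ instances (6). Part (a) is Lemma 4. Set $r=w_{k-1}/4$ and $f^0=0$. For each $i$, the slots have disjoint interiors, so every call detects the spike of at most one instance. Lemma 1 gives (b), and together with Lemma 3 it gives $\rho(p,\ell)\ge MK/(280K)$.

For feasibility problems, note that $|a|$ takes at most $pk$ values. One of them is attained by at least $k^{p-1}/p$ classes. We fix $|a|$ to this value by a linear equation, keep only the corresponding instances, and set $c=0$. All remaining classes are competing, and the proofs above apply unchanged. □

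*Remark 1* With midpoint splitting, an iteration of DM takes at most $2p$ calls. Theorem 1 thus separates the numbers of calls with and without the constants by a factor $\Omega(k^p/p)$, and this comparison does not depend on Definition 2. It applies to Algorithm 2 of [12] and to every modification of it, provided that the evaluations inside the subproblems are counted.

## 6 A matching algorithm

A natural approach is to run DM for all vectors of guessed constants from a geometric grid. Two changes are needed to match Theorem 1.

First, guessing $L_i$ within a constant factor is not enough. If $f_i$ has slope close to $L_i$ on a long cell, its quadrilateral is very thin, and doubling the constant makes it wide. We therefore record the largest slope $\lambda_i$ observed so far and guess the excess $L_i-\lambda_i$. A few additional evaluations near each bisected cell make $\lambda_i$ informative enough for this purpose.

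Second, a grid with ratio $2$ contains about $\ell^p$ vectors, which is too many if $p$ is large. We use the ratio $Q=2^g$ for an integer $g\ge1$ and set

$$
\Delta=\bigl\{\varepsilon Q^j/2:\ j=0,\dots,\lceil(\ell+1)/g\rceil\bigr\}.
$$

Then $|\Delta|\le\ell/g+2$ and $\max\Delta\ge2^\ell\varepsilon$. The coarser grid saves a factor of about $g$ in each of the $p$ coordinates, while the loss of order $gQ$ from overestimation is paid only once. Inequalities between vectors are understood componentwise.

---

**Algorithm 1** Decomposition with guessed excess slopes

**Require:** Problem (1), $\varepsilon>0$, and integers $\ell,g\ge1$.

1. Set $X_i=Z_i=\{0,1\}$ and evaluate $f_i$ on $Z_i$ for all $i\in[p]$. Start without an incumbent, with incumbent value $\infty$.
2. Let $\lambda_i$ be the largest absolute difference quotient of $f_i$ on $Z_i$ for all $i\in[p]$.
3. Compute $v_\delta=v(X,\lambda+\delta)$ for all $\delta\in\Delta^p$. If all values are $\infty$, **return** "infeasible".
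4. Let $D$ contain those $\delta\in\Delta^p$ for which $v_\delta<\infty$ and $v_{\delta'}>v_\delta$ for all $\delta'\in\Delta^p\setminus\{\delta\}$ with $\delta'\le\delta$.
5. For every $\delta\in D$, take an optimal solution $x$ of the corresponding master problem and evaluate $f_i(u_i)$ for all $i\in[p]$.
   - If $x$ is $\varepsilon$-feasible and improves the incumbent value, make it the incumbent.
   - For every $i$ with $|f_i(u_i)-y_i|>\varepsilon/2$, mark the cell of $X_i$ containing $u_i$.
6. For every $i$ and every marked cell $J$ of $X_i$, add $\operatorname{mid}(J)$ to $X_i$. Add to $Z_i$ all points $\operatorname{mid}(J)+j|J|\in[0,1]$ with $j\in\{-2,\dots,2\}$, and evaluate $f_i$ there.
7. Go to Step 2.

---

The recommendation is the incumbent, and the algorithm may be interrupted at any time. We call one pass through Steps 2–6 a *round*. All cells are dyadic and $X_i\subseteq Z_i$, so every master problem is a MIP of the type used in [12].

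We first describe the effect of the additional evaluations.

**Lemma 5** *If an interval $A$ of length $H$ is or has been a cell of $X_i$, then $Z_i$ contains every multiple of $H$ in $[0,1]$ whose distance from $A$ is at most $4H$.*

*Proof* This is clear for $A=[0,1]$. Otherwise, $A$ is one half of a former cell $J$ with $|J|=2H$, and the points in question have distance at most $2|J|$ from $J$. The even multiples of $H$ among them belong to $Z_i$ by induction. The odd multiples were added when $J$ was bisected. □

For the analysis, fix an admissible vector $L$. In every round we have $\lambda_i\le L_i$, and we let $\delta_i^*$ be the smallest element of $\Delta$ with $\lambda_i+\delta_i^*\ge L_i$. The vector $\delta^*$ is unknown to the algorithm and may change from round to round. The next lemma shows that this guess always leads to a bisection near a point of the certificate.

**Lemma 6** *Consider a round, an index $i$, a point $(u,y)\in\Omega_i(X_i,\lambda_i+\delta_i^*,0)$, and $t\in[0,1]$ with*

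$$
|y-f_i(t)|>L_i|u-t|+\varepsilon/2. \tag{8}
$$

*Then $|y-f_i(u)|>\varepsilon/2$, and the cell $J$ containing $u$ satisfies*

$$
|J|>\frac{\varepsilon}{(Q+1)L_i},\qquad|u-t|\le2Q|J|. \tag{9}
$$

*Proof* We drop the index $i$ and write $\delta=\delta_i^*$, $h=|J|$, and $d=|u-t|$. By the minimality of $\delta$,

$$
\delta=\varepsilon/2\qquad\text{or}\qquad\delta<Q(L-\lambda). \tag{10}
$$

In both cases, $\lambda+\delta\le QL$.

The first claim follows from (8) and Lipschitz continuity. In particular, $u$ is not a sampling point, so $J$ is unique. Using the endpoint of $J$ nearest to $u$, we get

$$
\varepsilon/2<|y-f(u)|\le(\lambda+\delta+L)h/2\le(Q+1)Lh/2.
$$

This is the first inequality in (9).

Suppose now that $d>2Qh$, so that $d>4h$. Let $H$ be the largest power of two with $H\le d/2$. Then $h\le H$ and $d<4H$. The dyadic interval of length $H$ that contains $J$ is or has been a cell. Let $s$ be the first multiple of $H$ on the way from $t$ to $u$, possibly $t$ itself. Then $|s-t|<d/2$ and $d/2<|u-s|<4H$, so $s\in Z$ by Lemma 5.

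Let $e$ be the endpoint of $J$ between $t$ and $u$. The points $t,s,e,u$ occur in this order, and $|f(e)-f(s)|\le\lambda|e-s|$ because $e,s\in Z$. Consequently,

$$
\begin{aligned}
|y-f(t)|&\le(\lambda+\delta)|u-e|+\lambda|e-s|+L|s-t|\\
&=Ld-(L-\lambda)|u-s|+\delta|u-e|\\
&\le Ld-(L-\lambda)d/2+\delta h.
\end{aligned}
$$

Together with (8) and $d>2Qh$, this yields $\delta h>\varepsilon/2+Q(L-\lambda)h$. Since $h\le1$, both alternatives in (10) fail, which is a contradiction. □

The bounds (9) involve neither $\lambda$ nor $\delta^*$. Progress made under one guess therefore still counts after the correct guess has changed.

**Theorem 2** *Suppose that Assumption 1 holds and let $L$ be any admissible vector. After at most $21g2^g\sigma(L)$ rounds and*

$$
128\,p\,g\,2^g\,(\ell/g+2)^p\,\sigma(L) \tag{11}
$$

*calls, the incumbent value of Algorithm 1 is at most $v(X,L)$, and this remains true afterward. In particular, either the incumbent is a solution or $v(X,L)=\infty$, in which case (1) is infeasible. If $c=0$, the factor $(\ell/g+2)^p$ in (11) can be replaced by $(\ell/g+2)^{p-1}$.*

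*Proof* In every round, $v_{\delta^*}\le v(X,L)\le\mathrm{opt}$. We call a round *successful* if $v_{\delta^*}=\infty$ or if it finds an $\varepsilon$-feasible point of value $v_{\delta^*}$. A round that returns in Step 3 is successful, and its answer is correct. After a successful round, the incumbent value is at most $v(X,L)$. This persists because the former never increases and the latter never decreases.

Let $X^*$ be a certificate of size $\sigma=\sigma(L)$ and consider an unsuccessful round. Choose a componentwise minimal $\delta\in\Delta^p$ with $\delta\le\delta^*$ and $v_\delta=v_{\delta^*}$. By the monotonicity of (2), we have $\delta\in D$. The point $x$ computed for $\delta$ is feasible for the master problem of $\delta^*$, satisfies $c^\top x\le\mathrm{opt}$, and is not $\varepsilon$-feasible. Hence $(u_i,y_i)$ satisfies (8) for some $i$ and some $t\in X_i^*$. By Lemma 6, the round bisects a cell $J$ of $X_i$ that satisfies (9). Different rounds yield different pairs $(i,J)$.

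We count these pairs. Let $h_i$ be the smallest power of two with $h_i\ge\varepsilon/L_i$, so that $h_i\le1$. By (9),

$$
|J|>\frac{h_i}{2(Q+1)}>\frac{h_i}{4Q}.
$$

Since $|J|$, $h_i$, and $Q$ are powers of two, we get $|J|\ge h_i/(2Q)$. We assign $(i,J)$ to a pair $(i,I)$, where $I$ is a dyadic interval of length $\max\{|J|,h_i\}$ that contains $t$. The pair $(i,I)$ is counted in the size of $X^*$.

For fixed $(i,I)$, the length $h=|J|$ lies in $[|I|/(2Q),|I|]$ and thus takes at most $g+2$ values. For each of them, at most $|I|/h+2(2Q+1)\le7Q$ dyadic intervals of length $h$ lie within distance $2Qh$ of $I$. There are therefore at most $7Q(g+2)(\sigma-1)$ unsuccessful rounds, and one of the first $21gQ\sigma$ rounds is successful.

The initialization takes $2p$ calls. A round takes at most $p|D|$ calls in Step 5 and $5p|D|$ calls in Step 6. With $|D|\le|\Delta|^p$, this gives (11).

If $c=0$, all finite values $v_\delta$ are equal. Two distinct elements of $D$ are then incomparable, so they differ in one of their first $p-1$ coordinates. Hence $|D|\le|\Delta|^{p-1}$. □

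Choosing $g=p$ and combining Theorems 1 and 2 gives our main result.

**Corollary 1** *Let $\ell\ge8p$. Then*

$$
\frac1{280}\Bigl\lfloor\frac{\ell}{8p}\Bigr\rfloor^{p}\le\rho(p,\ell)\le128\,p^2\Bigl(\frac{2\ell}p+4\Bigr)^{p}
$$

*and*

$$
\frac1{280\,p}\Bigl\lfloor\frac{\ell}{8p}\Bigr\rfloor^{p-1}\le\rho_0(p,\ell)\le256\,p^2\Bigl(\frac{2\ell}p+4\Bigr)^{p-1}.
$$

*In particular, $\rho(p,\ell)=\Theta(\ell^p)$ and $\rho_0(p,\ell)=\Theta(\ell^{p-1})$ for every fixed $p$.*

*Remark 2* In general, Algorithm 1 cannot tell when the state described in Theorem 2 has been reached. Anyone who later learns $L$ can verify it by solving the single MIP that defines $v(X,L)$, without further evaluations. For $c=0$, the algorithm can stop at its first incumbent. Note that (11) counts evaluations only. Each round also solves $|\Delta|^p$ independent MIPs.

*Remark 3* One may prefer to count the points of a certificate, that is, to use $1+\tau(L)$ in place of $\sigma(L)$. By Lemma 3, the lower bounds in Corollary 1 remain valid. By (3), the upper bounds grow by a factor of at most $2(\ell+1)$.

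## 7 Exemplary problems

We close with three examples in which the constants save almost the entire grid. In each of them, we divide $[0,1]$ into $N$ slots $S_\nu=[\nu/N,(\nu+1)/N]$, $\nu=0,\dots,N-1$. All lower bounds in this section also hold under Assumption 2 with $r=1/(4N)$.

### 7.1 Many nonlinearities

Let $3\le p\le\ell-3$ and $N=2^p$, and consider

$$
\max\ \nu\quad\text{s.t.}\quad\nu=\sum_{i\in[p]}2^{i-1}z_i,\quad z\in\{0,1\}^p,\quad f_i\Bigl(\frac{\nu+1/2}{N}\Bigr)=2\varepsilon z_i,\quad i\in[p]. \tag{12}
$$

For $z^*\in\{0,1\}^p$ with objective value $\nu^*$, let $f_i=z_i^*\varphi_{S_{\nu^*}}$. Set $L_i=8N\varepsilon$ if $z_i^*=1$ and $L_i=\varepsilon$ otherwise.

**Proposition 2** *With these constants, DM solves each instance of (12) in its first iteration. Every method without the constants needs at least $2^{p-1}-1$ calls on some instance to succeed with probability at least $1/2$. Moreover, $\rho(p,\ell)\ge2^p/(4p+4)$.*

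*Proof* Only $z=0$ and $z=z^*$ are $\varepsilon$-feasible, and both are feasible. Hence $z^*$ is the only solution.

If $z_i^*=0$, the sampling point $0$ enforces $|y_i|\le3\varepsilon/2$, even with the margin $\varepsilon/2$, and thus $z_i=0$. Among the vectors $z\le z^*$, the vector $z^*$ is the unique maximizer. This proves the claim on DM. It also shows that $X_i=\{0\}$ for $z_i^*=0$ and $X_i=\emptyset$ otherwise is a certificate of size at most $p+1$. Lemma 1 with $f^0=0$ gives the remaining claims. □

Adding constraints with $f_i=0$ and $y_i=0$ does not affect this argument. On the other hand, a uniform grid of $2^\ell+1$ points per function, used with the slopes $2^\ell\varepsilon$, makes every feasible point of (2) $\varepsilon$-feasible. For $\ell\ge6$ and $p\ge\ell-3$, we thus have

$$
\frac{2^\ell}{32\,\ell}\le\rho(p,\ell)\le p\,(2^\ell+1).
$$

Together with Corollary 1, Proposition 2 also locates the transition as $\ell\to\infty$. The overhead is $2^{o(\ell)}$ if $p=o(\ell)$ and $2^{\Omega(\ell)}$ if $p=\Omega(\ell)$.

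### 7.2 A worst-case separation

So far, the constants were useful on particular instances. They can also make *all* instances that obey them easy.

**Theorem 3** *Let $\ell\ge6$ and $p=8\ell$. There are a set $P$ and a set $\mathcal L\subset\{\varepsilon,2^\ell\varepsilon\}^p$ such that the following holds for $c=0$.*

*(a) Given $L\in\mathcal L$, at most $2p$ calls suffice to find a feasible point or to prove infeasibility, for all functions for which $L$ is admissible.*

*(b) A method that only knows that some $L\in\mathcal L$ is admissible needs at least $2^{\ell-4}-1$ calls on some feasible instance to recommend a solution with probability at least $1/2$.*

*Proof* Let $N=2^{\ell-3}$. We need words $z^0,\dots,z^{N-1}\in\{0,1\}^p$ such that, for every $\nu$ and all $\nu'\ne\nu''$, there is an index $i$ with

$$
z_i^\nu=0,\qquad z_i^{\nu'}\ne z_i^{\nu''}. \tag{13}
$$

They exist by the usual random coding argument. For independent uniform words, a given index satisfies (13) with probability $1/4$, also if $\nu\in\{\nu',\nu''\}$. The probability that some triple fails is at most $N^3(3/4)^{8\ell}<N^38^{-\ell}<1$.

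Let $P$ consist of the $N$ points $x^\nu$ with $u_i=\operatorname{mid}(S_\nu)$ and $y_i=2\varepsilon z_i^\nu$, modeled with one binary variable per point. Let $\mathcal L$ consist of the vectors $L^\nu$ with $L_i^\nu=\varepsilon$ if $z_i^\nu=0$ and $L_i^\nu=2^\ell\varepsilon$ otherwise.

For (a), let $L^\nu$ be given and evaluate $f_i(1/2)$ for all $i$ with $z_i^\nu=0$. For these indices, a feasible point satisfies $|y_i-f_i(1/2)|\le\varepsilon/2$, which leaves at most one of the values $0$ and $2\varepsilon$. By (13), at most one point of $P$ remains. It is checked with $p$ further calls.

For (b), consider the instances $f_i=z_i^\nu\varphi_{S_\nu}$, for which $L^\nu$ is admissible and $x^\nu$ is feasible. By (13) with $\nu''=\nu$, every other point of $P$ violates some constraint by $2\varepsilon$. Lemma 1 with $f^0=0$ completes the proof. □

### 7.3 The role of the margin

Theorem 2 compares Algorithm 1 with certificates that have a margin, and not with every run of DM. The last example shows that this restriction is needed.

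**Proposition 3** *Let $p=2$ and $\ell\ge6$. There is a family of feasible instances that DM solves in one iteration when given the exact constants, but on which every method without the constants needs at least $2^{\ell-4}-1$ calls in the worst case to succeed with probability at least $1/2$. If the margin in Definition 2 were zero, each instance would have a certificate of size $2$.*

*Proof* Let $N=2^{\ell-3}$ and $\theta_\nu=(16N)^{\nu-N}$. We maximize $\nu$ over the points $x^\nu$ with

$$
u_1=u_2=\operatorname{mid}(S_\nu),\qquad y_1=\varepsilon u_1+2\varepsilon\theta_\nu,\qquad y_2=2\varepsilon.
$$

Instance $\nu$ has $f_1(u)=\varepsilon u+\theta_\nu\varphi_{S_\nu}(u)$ and $f_2=\varphi_{S_\nu}$. Its exact constants are $L_1=\varepsilon(1+8N\theta_\nu)<2\varepsilon$ and $L_2=2^\ell\varepsilon$. The point $x^\nu$ is feasible, and no other point is $\varepsilon$-feasible.

The sampling point $0$ of $f_1$ enforces $y_1\le L_1u_1$. For a point $x^{\nu'}$, this implies $\theta_{\nu'}\le4N\theta_\nu$ and hence $\nu'\le\nu$. Thus, the first master problem returns $x^\nu$, and $(\{0\},\emptyset)$ is a certificate with zero margin and size $2$. The lower bound follows from Lemma 1 with $f_1^0(u)=\varepsilon u$ and $f_2^0=0$. □

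This example relies on differences that are exponentially smaller than $\varepsilon$. Theorem 1 does not: there, every violation is $2\varepsilon$, and the constants are needed only up to a factor of two.

## 8 Conclusion

We determined the cost of unknown Lipschitz constants for MINLPs with $p$ univariate nonlinearities that can be evaluated exactly. Relative to the size of a smallest certificate with margin $\varepsilon/2$, and for $p\le\ell/8$, the optimal overhead is $(\Theta(\ell/p))^p$. For fixed $p$, each nonlinearity thus contributes one logarithmic factor, and feasibility problems save exactly one of them. Neither randomization nor local Lipschitz information on small neighborhoods avoids this cost. The optimality guarantee of [12] therefore extends to unknown constants in the sense of Theorem 2, but no method can achieve this with an overhead polynomial in $p$ and $\ell$.

Several questions remain open. The bases of our lower and upper bounds differ by a factor of about $16$ for large $\ell/p$. If certificates are measured by their number of points, a further gap of order $\ell$ remains. We have not treated inexact evaluations. Finally, our hard instances couple all nonlinearities through the linear part, and it would be useful to know whether the overhead is smaller for sparse couplings such as the tree-shaped gas network in [12].

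## References

1. Bachoc, F., Cesari, T., Gerchinovitz, S.: Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates. In: Advances in Neural Information Processing Systems 34 (2021). arXiv:2102.01977
2. Baran, I., Demaine, E.D.: Optimal adaptive algorithms for finding the nearest and farthest point on a parametric black-box curve. Int. J. Comput. Geom. Appl. **15**(4), 327–350 (2005). arXiv:cs/0307005
3. Bartlett, P.L., Gabillon, V., Valko, M.: A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. In: Algorithmic Learning Theory (2019). arXiv:1810.00997
4. Carmon, Y., Hinder, O.: The price of adaptivity in stochastic convex optimization. In: Conference on Learning Theory (2024). arXiv:2402.10898
5. Grill, J.-B., Valko, M., Munos, R.: Black-box optimization of noisy functions with unknown smoothness. In: Advances in Neural Information Processing Systems 28 (2015)
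6. Grübel, J., Krug, R., Schmidt, M., Wollner, W.: A successive linear relaxation method for MINLPs with multivariate Lipschitz continuous nonlinearities. J. Optim. Theory Appl. **198**, 1077–1117 (2023). arXiv:2208.06444
7. Hansen, P., Jaumard, B., Lu, S.-H.: On the number of iterations of Piyavskii's global optimization algorithm. Math. Oper. Res. **16**(2), 334–350 (1991)
8. Jones, D.R., Perttunen, C.D., Stuckman, B.E.: Lipschitzian optimization without the Lipschitz constant. J. Optim. Theory Appl. **79**(1), 157–181 (1993)
9. Malherbe, C., Vayatis, N.: Global optimization of Lipschitz functions. In: International Conference on Machine Learning (2017). arXiv:1703.02628
10. Munos, R.: Optimistic optimization of a deterministic function without the knowledge of its smoothness. In: Advances in Neural Information Processing Systems 24 (2011)
11. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
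12. Schmidt, M., Sirvent, M., Wollner, W.: A decomposition method for MINLPs with Lipschitz continuous nonlinearities. Math. Program. **178**, 449–483 (2019)
13. Schmidt, M., Sirvent, M., Wollner, W.: The cost of not knowing enough: mixed-integer optimization with implicit Lipschitz nonlinearities. Optim. Lett. **16**, 1355–1372 (2022)
14. Stephens, C.P., Baritompa, W.: Global optimization requires global information. J. Optim. Theory Appl. **96**(3), 575–588 (1998)
15. Strongin, R.G., Sergeyev, Y.D.: Global Optimization with Non-Convex Constraints: Sequential and Parallel Algorithms. Kluwer, Dordrecht (2000)
16. Zhao, R.: The instance-dependent price of certified Lipschitz optimization. Preprint (2026). arXiv:2612.00986
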